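# On the Completeness of Hard Prompt under Greedy Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2026) proved that hard prompts cannot make a fixed softmax transformer solve all tasks with small loss, and they posed the construction of effective hard prompts as an open problem. We show that, in the same model, hard prompts are complete under greedy decoding. First, one transformer solves every consistent finite task when given a suitable hard prompt, which can be computed in polynomial time. It uses no positional encoding, normalization, reserved tokens or chain of thought. Second, the prompt is linear in the total length of the answers, up to an additive term that depends only on the queries, and this order is optimal. For $N$ short query-answer pairs, a second construction needs about $N^{1+\epsilon}$ tokens. Third, the logit gaps of any such construction must be stretched-exponentially small, even with bounded soft prompts of unlimited length. The obstacle to completeness is therefore the resolution of the decoder rather than the discreteness of the prompt.

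## 1 Introduction

The promise of prompting is that one frozen model can be adapted to any task by putting text in front of the query. Existing completeness theorems use continuous prompts (Wang et al., 2023; Hu et al., 2025) or hardmax attention with a chain of thought (Qiu et al., 2025).

Yu et al. (2026) studied the basic case of a fixed softmax transformer and one discrete prompt shared by all queries. They found that hard prompts are incomplete, that short prompts barely change the loss on long answers, and that long prompts drown out the query. They also showed that linear prompts help on certain examples. These results measure success by the loss. For greedy decoding, they proved that deciding whether a suitable prompt exists is NP-complete, but they left its expressive power undetermined.

Their arguments give reason to expect a negative answer here too. Attention scores are bounded, so each token of a length-$n$ input receives weight $\Theta(1/n)$, and no head can select an entry of the prompt. We study three questions.

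**Question 1: Can hard prompts make one fixed transformer solve every task?**

**Theorem 1.1 (Informal).** There is a transformer such that, for every consistent finite task $S=\{(x_i,y_i)\}_{i=1}^N$, some hard prompt $\mathcal P$ makes greedy decoding return exactly $y_i$ on $\mathcal P\oplus x_i$ for all $i$. Such a prompt can be found in polynomial time (see Theorem 4.1).

Consistency only says that the task never demands two different next tokens after the same sequence, so it cannot be dropped.

**Question 2: How long must such prompts be?**

**Theorem 1.2 (Informal).** If the queries have length at most $m$, the prompt length is
$$O\Big(\sum_i \mathrm{len}(y_i)+N^2m^3\ln(2Nm)\Big).$$
No transformer improves the order of the first term. Another fixed transformer needs only $O(N^{1+\epsilon}\ell^{20})$ tokens for $N$ pairs of length at most $\ell$ (see Theorem 4.1, Corollary 4.2 and Theorem 4.4).

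Thus linear length, which Yu et al. recommend, is exactly the order at which completeness becomes possible.

**Question 3: What separates completeness from incompleteness?**

**Theorem 1.3 (Informal).** Fix the queries and let the answers have length $L$. Our transformer remains complete under sampling at temperature $\exp(-O(L\ln L))$. Every transformer with rotary or no positional encoding needs temperature at most $\exp(-L^{\Omega(1)})$, even with bounded soft prompts of any length (see Theorem 5.1 and Corollary 5.2).

**Summary.** The contributions are:

- Completeness of hard prompts for a fixed softmax transformer, with an efficient construction.
- Prompts of optimal order for long answers, and of nearly optimal order for many short pairs. The latter also give a nearly tight generalization threshold for a fixed transformer.
- A proof that the very small logit gaps in these constructions are unavoidable.

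## 2 Related work

**Theory of prompting.** Wang et al. (2023), Petrov et al. (2024), Hu et al. (2025) and Hsu and Lai (2026) prove universality for continuous prompts. Qiu et al. (2025) use discrete prompts, hardmax attention and intermediate tokens. The closest positive result in our model is Proposition 5.1 of Yu et al. (2026), whose transformer depends on the queries and on a bound for the answer length. Ours depends only on the vocabulary. Meyer et al. (2025; 2026) bound what prompts can make a transformer memorize or generate at a given precision.

**Expressive power of softmax attention.** Hahn (2020) showed that single tokens have vanishing influence. Chiang and Cholak (2022) showed that correct decisions can survive with vanishing confidence, and that normalization can restore the confidence. Qiao et al. (2026) prove limitations at fixed confidence. Softmax transformers are Turing complete with scaled attention and a chain of thought (Jiang et al., 2025), or with continuous feedback (Yin and Gao, 2026). In our problem every generated token must belong to the answer, so those simulations do not apply.

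**Techniques.** Storing a sequence in a real number is familiar from Siegelmann and Sontag (1995). We also use redundant digit expansions (Daubechies et al., 2006), sequential rounding (Babai, 1986) and universal hashing (Carter and Wegman, 1979). The main new step is to write real numbers into bounded softmax attention at a constant number of tokens per bit. Our lower bound combines counting with polynomial approximation of attention, as in Alman and Song (2023).

## 3 Prerequisite

### 3.1 Data and autoregressive transformer

We use the model of Yu et al. (2026), with exact real arithmetic. The vocabulary is $\{\sigma_0,\dots,\sigma_T\}$, where $T\ge3$ and $\sigma_0$ is the stop token. Sequences consist of $\sigma_1,\dots,\sigma_T$, and $\oplus$ denotes concatenation.

Tokens are embedded in $\mathbb R^w$. A layer maps $X$ to $Y+\mathrm{FNN}(Y)$, where $Y=X+\mathrm{ATT}(X)$ and FNN is a position-wise ReLU network with one hidden layer. ATT is a sum of heads. At position $t$, a head returns
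$$\frac{\sum_{i\le t}\exp(q_t^\top A_{t-i}k_i)\,v_i}{\sum_{i\le t}\exp(q_t^\top A_{t-i}k_i)},$$
where $q_i,k_i,v_i$ are linear in row $i$ of $X$ and $A_j\in[-1,1]^{w\times w}$. *No positional encoding* means $A_j=I$. The logits $\mathcal F(x)\in\mathbb R^{T+1}$ are an affine function of the last row of the last layer. We write $e(\sigma)$ for the unit vector of token $\sigma$.

### 3.2 Task and prompt

A *task* is a set $S=\{(x_i,y_i)\}_{i=1}^N$ with nonempty queries $x_i$. Put
$$m=\max_i\mathrm{len}(x_i),\qquad \|S_a\|=\sum_i(\mathrm{len}(y_i)+1).$$

A *context* is a prefix $u$ of some $x_i\oplus y_i$ with $\mathrm{len}(u)\ge\mathrm{len}(x_i)$. Its *successor* $\mathrm{next}(u)$ is the following token of $x_i\oplus y_i\oplus\sigma_0$. The task is *consistent* if the successor never depends on $i$. This holds whenever the queries are prefix-free.

We say that $\mathcal F$ *greedily solves $S$ with prompt $\mathcal P$* if $\mathrm{next}(u)$ is the unique largest coordinate of $\mathcal F(\mathcal P\oplus u)$ for every context $u$. A *$(c,d)$-prompt* has length at most $c\max_i\mathrm{len}(y_i)^d$.

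Sampling at temperature $\tau$ uses $\mathrm{softmax}(\mathcal F/\tau)$. The loss $\mathcal L_\tau(\mathcal F,\mathcal P\oplus S)$ is the average over $i$ of the negative log-probability of $y_i\oplus\sigma_0$ given $\mathcal P\oplus x_i$.

Implied constants may depend on $T$, and on $\epsilon$ where it appears.

## 4 Completeness of hard prompt

### 4.1 Linear hard prompts are complete

**Theorem 4.1.** For every $T\ge11$ there are a constant $C$ and a transformer $\mathcal F_*$ with integer weights, constant depth, embedding dimension $O(T)$ and no positional encoding, with the following property. Let $S$ be a consistent task and let
$$n_0\ge C\big(\|S_a\|+N^2m^3\ln(2Nm)\big).$$
In time polynomial in $n_0$, one can compute a hard prompt $\mathcal P$ of length $n\in[n_0,2n_0]$ such that every context $u$ satisfies
$$\mathcal F_*(\mathcal P\oplus u)=\gamma_u\big(e(\mathrm{next}(u))+\xi_u\big),\qquad \|\xi_u\|_\infty\le\tfrac25,\quad \gamma_u\ge n^{-Cn}.\tag{1}$$
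In particular, $\mathcal F_*$ greedily solves $S$ with $\mathcal P$.

**Proof Idea.** Uniform attention gives a token count divided by the position. Sums of such fractions can have exponentially large denominators, which lets $O(D^5)$ tokens make one head compute essentially $q\mapsto q^D$. Six layers reuse these tokens to raise a token frequency to the power $D^6=\Theta(n)$. A single token now changes the result by a constant factor, so the prompt can write real numbers at $O(1)$ tokens per bit.

These numbers define an exponential sum that interpolates a table at hash values of the queries. The table entry for an answer $y$ has the form $\sum_j\lambda_je(y[j])$, with geometrically decreasing $\lambda_j$. Its largest coordinate is the first token. Emitting that token subtracts the first term and exposes the next one. The proof is in Appendices A and B.

**Corollary 4.2.** For every prefix-free query set there is a $c$ such that $\mathcal F_*$ greedily solves every choice of nonempty answers with a $(c,1)$-prompt. No transformer has this property with $(c,d)$-prompts for $d<1$. Indeed, for every transformer and every $L$, some answers of length $L$ are solved by no prompt shorter than $NL$.

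*Proof.* The first claim follows from Theorem 4.1. There are $T^{NL}$ choices of answers of length $L$, and fewer than $T^{NL}$ prompts shorter than $NL$. Each prompt solves at most one choice. ∎

**Remark 4.3.** Since $n_0$ may be arbitrarily large, long prompts need not dominate the greedy answer. This is compatible with Theorems 5.2 and 5.7 of Yu et al. (2026). Those theorems show that certain logit vectors become close, but close vectors can have different largest coordinates.

### 4.2 Many short pairs

When the answers are short, the term $N^2m^3\ln(2Nm)$ dominates. A table with multidimensional keys reduces it.

**Theorem 4.4.** For every $\epsilon\in(0,1)$ and every $T\ge T_0(\epsilon)$, there is a transformer $\mathcal F_\epsilon$ without positional encoding that greedily solves every consistent task with a hard prompt of length $O(N^{1+\epsilon}\ell^{20})$, where $\ell=\max_i\mathrm{len}(x_i\oplus y_i)$.

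**Proof Idea.** We hash contexts into a grid with slightly more points than there are contexts. Fourier inversion writes a function on the grid as a sum of functions of one linear form each. Each summand is a small one-dimensional table and needs only short numbers. The proof is in Appendix C.

## 5 Temperature needed for completeness

A *$\rho$-bounded soft prompt* is any finite sequence of embedding vectors of norm at most $\rho$. For large enough $\rho$, this includes all hard prompts.

**Theorem 5.1.** For every transformer $\mathcal F$ of embedding dimension $w$ and every $\rho>0$, there is a constant $C$ with the following property. Fix $N$ queries of length at most $m$, a length $L\ge1$ and a temperature $\tau\in(0,1]$. Suppose that every choice of answers of length $L$ has a $\rho$-bounded soft prompt with $\mathcal L_\tau\le\frac L2\ln T$. Then
$$NL\le C\big(\ln(m+L)+\Gamma\ln^{w+1}(2/\tau)\big).$$
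Here $\Gamma=m+L$ in general. If $A_{i+j}=A_iA_j$, as for rotary or no positional encoding, then $\Gamma=1$.

**Proof Idea.** A prompt affects later positions through a few entire functions of the attention query. Their Taylor coefficients describe it to accuracy $\delta$ with polylogarithmically many bits. The proof is in Appendix D.

Taking $L=1$ and $m=O(\ln N)$ shows that every positional encoding requires $\ln(2/\tau)=\Omega((N/\ln N)^{1/(w+1)})$. The theorem also bounds greedy logit gaps, because a gap of $\gamma\le1$ gives the required loss at $\tau=\gamma/\ln(4T)$.

**Corollary 5.2.** Fix $\alpha>0$.

1. Fix a prefix-free query set and let $L$ be large. With linear hard prompts, $\mathcal F_*$ attains loss $\alpha$ on all answers of length $L$ at temperature $\exp(-O(L\ln L))$. A transformer with rotary or no positional encoding can attain this loss only at temperatures at most $\exp(-\Omega(L^{1/(w+1)}))$.
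2. Replace the logits by $\kappa\mathcal F_*/\|\mathcal F_*\|_2$, where $\kappa=5\sqrt{T+1}\ln(1+T/\alpha)$. Then, at temperature one, the prompts of Theorem 4.1 give loss at most $\alpha$ per token on every consistent task.

*Proof.* A logit gap $\gamma$ gives loss at most $Te^{-\gamma/\tau}$ per token. By (1), the gap is at least $n^{-Cn}/5$, and after normalization it is at least $\kappa/(5\sqrt{T+1})$. The restriction on the temperature is Theorem 5.1. ∎

## 6 Generalization of prompt

Yu et al. (2026, Theorem 6.3) show that a prompt can overfit a sample of size proportional to its length. Their transformer is built anew for each sample size. For greedy accuracy, nearly the same threshold holds for one fixed transformer.

**Corollary 6.1.** For every $N$ and $\delta\in(0,1)$ there is a distribution $\mathcal D$ with the following property. For every sample of size $N$, some prompt of length $O((N/\delta)^{1+2\epsilon})$ gives $\mathcal F_\epsilon$ greedy accuracy $1$ on the sample and at most $\delta$ on $\mathcal D$.

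*Proof.* Let $\mathcal D$ be uniform on $\lceil N/\delta\rceil$ pairs $(x,\sigma_1)$ with distinct queries of a common length $O(\ln(2N/\delta))$. Apply Theorem 4.4 to the task that answers $\sigma_1$ on the sampled queries and $\sigma_2$ on the others. ∎

Conversely, Hoeffding's inequality and a union bound show that $O(n)$ samples suffice for all prompts of length at most $n$, at fixed accuracy and confidence.

## 7 Conclusion

A fixed softmax transformer cannot concentrate attention on any token of a long prompt. Under greedy decoding it can nevertheless be prompted to solve every consistent finite task, with prompts of optimal order in the answer length. The price is numerical resolution, and bounded soft prompts pay it as well.

**Limitation and future work.** The transformers are specially constructed, and their logit gaps are far below floating-point precision. We make no claim about trained models. It remains open whether prompts linear in the total size of a task always suffice, and what the exact temperature exponent is.

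## A Common part of the constructions

### A.1 Operations and control tokens

A token's embedding contains its one-hot vector and a constant $1$. Each new quantity is written into an unused coordinate, where the residual connection preserves it. We use three operations:

- Any fixed position-wise ReLU circuit, implemented by layers with zero attention.
- An average $\frac1t\sum_{i\le t}z_i$, implemented by a head with zero scores.
- A head whose query, key and value have already been computed.

The first operation includes $\mathrm{clip}(z,\gamma)=\max(-\gamma,\min(z,\gamma))$, which is $0$ for $\gamma=0$ and $z$ for $\gamma\ge|z|$. In particular, a bounded quantity can be multiplied by an indicator.

Give eleven distinct tokens other than $\sigma_0$ the names

$$\mathtt{pad},\ \mathtt{blank},\ \mathtt{key},\ \mathtt{inc},\ \mathtt{dec},\ \mathtt{put},\ \mathtt{clock},\ \mathtt{up},\ \mathtt{add},\ \mathtt{sub},\ \mathtt{store}.$$

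All of them may also occur in queries and answers. The prompt depends on a large integer $D$, but the weights do not. Set
$$K=D+1,\qquad Q=10K^3,\qquad E=D^6,\qquad \Lambda=\mathrm{lcm}(1,\dots,K).$$
We use the bound $\Lambda\ge2^K$ for $K\ge7$ (Nair, 1982).

The prompt consists of a *program* containing no $\mathtt{pad}$, followed by $E$ copies of $\mathtt{pad}$. All inputs will have length at most $12E$. Hence
$$o_t=\min\big(1,\ \mathbf 1[\text{token } t\text{ is }\mathtt{pad}]+12\cdot(\text{frequency of }\mathtt{pad}\text{ up to }t)\big)$$
equals $0$ inside the program and $1$ after it.

For a token $\mathtt c$, let $[\mathtt c]_t$ indicate that position $t$ is inside the program and carries $\mathtt c$. Let $\#\mathtt c=\sum_{i\le t}[\mathtt c]_i$. The transformer computes these indicators, the ratios $\#\mathtt c/t$, and
$$\beta_t=\frac{\#\mathtt{clock}}t,\qquad \theta_t=\frac1t\sum_{i\le t}o_i-\beta_t,\qquad \chi_t=\max\Big(0,\frac{\#\mathtt{up}}t-3\max(\theta_t,0)\Big).$$
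Inside the program, $\theta_t\le0$ and $\chi_t=\#\mathtt{up}/t$.

The *power head* has key $[\mathtt{put}]_t\,\#\mathtt{key}/t$ and value $[\mathtt{put}]_t(\#\mathtt{inc}-\#\mathtt{dec})/t$. It is used in six successive layers. The first uses the query $\chi_t$, and each later one uses the preceding output as its query. Call the sixth output $\omega_t$. Finally, put
$$s_t=\sum_{i\le t}([\mathtt{add}]_i-[\mathtt{sub}]_i)\,\omega_i,\qquad a_t=s_t/t.$$
The transformer computes $a_t$ by averaging. Both $\omega_t$ and $a_t$ always lie in $[-1,1]$.

### A.2 Four lemmas

**Lemma A.1.** Let $z_0,\dots,z_D$ be integers with $|z_r|\le\Lambda$. One can compute in polynomial time a string of length $10K^5$ with the following property. If the program starts with this string and has no later $\mathtt{put}$, then at every $t\ge10K^5$ the power head with query $q$ returns
$$\frac{\sum_{r=0}^Dz_re^{qr/Q}}{\Lambda Q\,Z_t(q)},\qquad Z_t(q)=t+K\sum_{r=0}^D(e^{qr/Q}-1).$$
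With two more tokens $\mathtt{inc}',\mathtt{dec}'$, the same string can encode a second list of integers for a second value coordinate.

*Proof.* Fix $r$ and let $I_r=\{rK+1,\dots,(r+1)K\}$. Every integer in $[1,K]$ divides an element of $I_r$, so $\Lambda$ divides $\mathrm{lcm}(I_r)$. By Bézout's identity, there are integers $b_i$ with
$$\sum_{i\in I_r}\frac{b_i}i=\frac{z_r}\Lambda.$$
Replace each $b_i$ by its residue in $[0,i)$. The two sides now differ by an integer of modulus at most $K+1$, which we absorb into one term. This restores the identity with $|b_i|\le(K+2)K^2\le2K^3$.

Use $K^2$ frames of $Q$ tokens each. Frame $i\in I_r$ first brings $\#\mathtt{key}$ to $ri$ and $\#\mathtt{inc}-\#\mathtt{dec}$ to $b_i$. It is then filled with blanks and ends with $\mathtt{put}$. The target $ri$ is nondecreasing and at most $K^3$. Thus a frame needs at most $K^3+4K^3+4K^3+1\le Q$ tokens, even with a second list.

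The $\mathtt{put}$ at position $iQ$ has key $r/Q$ and value $b_i/(iQ)$. All other positions have zero key and value. Summing gives the formula. ∎

From now on take $z_r=(-1)^{D-r}\binom Dr$. The power head then computes
$$\psi_t(q)=\frac{(e^{q/Q}-1)^D}{\Lambda QZ_t(q)}.$$
Let $\Omega(\cdot,t)$ be the sixfold iterate of $\psi_t$, so that $\omega_t=\Omega(\chi_t,t)$ for $t\ge10K^5$.

**Lemma A.2.** For $\chi,\chi'\in(0,1]$ and $t,t'\ge10K^5$, we have $0<\Omega(\chi,t)\le1/(Qt)$ and
$$\ln\frac{\Omega(\chi',t')}{\Omega(\chi,t)}=\big(1+O(1/D)\big)E\ln\frac{\chi'}\chi+O\Big(D^5\Big|\ln\frac{t'}t\Big|\Big).\tag{2}$$
If $\chi\ge1/10$ and $t\le12E$, then $\Omega(\chi,t)\ge E^{-O(E)}$.

*Proof.* For $q\in(0,1]$ we have $0<\psi_t(q)\le1/(Qt)$, so all iterates stay in $(0,1]$. We also have $0\le qZ_t'(q)\le eK^3/Q\le1$, and $ye^y/(e^y-1)\in[1,1+y]$ for $y>0$. Treating $t$ as a real variable gives
$$\frac{\partial\ln\psi_t}{\partial\ln q}\in[D-1,D+1],\qquad \Big|\frac{\partial\ln\psi_t}{\partial\ln t}\Big|\le1.$$
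By the chain rule, $\partial\ln\Omega/\partial\ln\chi\in[(D-1)^6,(D+1)^6]$ and $|\partial\ln\Omega/\partial\ln t|\le6K^5$. Integration gives (2).

For $t\le12E$, the bound $\Lambda\le K!$ gives $\ln(1/\psi_t(q))\le D\ln(1/q)+O(D\ln D)$. Iterating six times proves the last claim. ∎

The first $3E$ tokens of the program consist of the string of Lemma A.1, then between $E$ and $2E$ clock tokens, then $\lfloor3E/5\rfloor$ copies of $\mathtt{up}$, and then blanks. There are no later clock tokens.

**Lemma A.3 (Writing at constant rate).** Let $W>0$ satisfy $|\ln(W/\Omega(\frac15,3E))|\le E/20$. The program can be continued to position $4E$ so that the following operations can be performed repeatedly, up to position $5E$.

1. Given $|z|\le W/2$ and an integer $1\le J\le E/10$, append a *block* of $2J+2$ tokens. Its first $J$ tokens change $s_t$ by $z$, up to an error $9We^{-J/6}$. Its next token is its only $\mathtt{store}$. The rest leave $s_t$ unchanged.
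2. Append any token outside the eleven named ones, using two positions in total and leaving $s_t$ unchanged.

Throughout, $\chi_t\le1/4$.

*Proof.* Put $\Delta_t=\ln(\omega_t/W)$. By (2), for $t\in[3E,5E]$, the bound $|\Delta_t|\le E/10$ forces $\chi_t\in[0.15,0.25]$. This bound holds at $t=3E$.

While it holds, (2) gives the following increments for large $D$:
$$\Delta_{t+1}-\Delta_t=\begin{cases}\frac Et\big(\frac1{\chi_t}-1\big)+o(1)\in[0.55,\,1.9]&\text{after }\mathtt{up},\\[2pt] -\frac Et+o(1)\in[-0.35,\,-0.18]&\text{after any other token}.\end{cases}$$

A *holding step* appends $\mathtt{up}$ if $\Delta_t<0$ and $\mathtt{blank}$ otherwise. Either choice is allowed when $|\Delta_t|\le0.1$. Holding steps move $\Delta_t$ monotonically into $[-\frac12,2]$ and then keep it there. After $E$ holding steps, $\Delta_{4E}$ lies in this interval. We show that both operations return $\Delta_t$ to it.

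In a block, let $z_t$ be the part of $z$ that remains to be added. Initially $|z_t|\le W/2\le\omega_t$. Append $\mathtt{add}$ or $\mathtt{sub}$ according to the sign of $z_t$. Both tokens give the same $\omega_{t+1}$, and $\omega_{t+1}\in[0.7\omega_t,\omega_t]$. The invariant $|z_t|\le1.1\omega_t$ is preserved, because
$$\big||z_t|-\omega_{t+1}\big|\le\max(\omega_{t+1},\,1.1\omega_t-\omega_{t+1})=\omega_{t+1}.$$
It is also preserved by the wrong sign when $|z_t|\le0.1\omega_{t+1}$.

After $J$ steps the error is at most $1.1e^2We^{-0.18J}\le9We^{-J/6}$. Append $\mathtt{store}$. Now $\Delta_t\ge-\frac12-0.35(J+1)\ge-E/10$, and $J+1$ holding steps return it to $[-\frac12,2]$. In the second operation, one holding step suffices. ∎

**Lemma A.4.** Let $\zeta_1,\dots,\zeta_R\in[0,A]$ and $k_1,\dots,k_R\in[0,1]$ each be $\delta$-separated, where $\delta\le1$. Every square submatrix of $G=(e^{\zeta_rk_s})_{r,s}$ is invertible, and its inverse has $\infty$-operator norm at most $R!\,e^{AR}\delta^{-2R}$.

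*Proof.* It suffices to treat $G$ itself. Let $V(\cdot)$ denote the Vandermonde determinant. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that
$$\det G=\frac{V(\zeta)V(k)}{\prod_{j=1}^{R-1}j!}\ \mathbb E_U\exp\mathrm{tr}\big(\mathrm{diag}(\zeta)\,U\,\mathrm{diag}(k)\,U^*\big),$$
where $U$ is a Haar-random unitary matrix. The expectation lies in $[1,e^{AR}]$. Apply the same formula to each minor of order $R-1$. By Cramer's rule, every entry of $G^{-1}$ has modulus at most $(R-1)!\,e^{AR}\delta^{-2(R-1)}$. ∎

## B Proof of Theorem 4.1

**Step 1. The transformer.** Let $\nu$ be a bijection from $\{\sigma_1,\dots,\sigma_T\}$ to $\{0,\dots,T-1\}$ with $\nu(\mathtt{pad})=0$. Write $X_i$ for the $i$-th input token. After the operations of Appendix A.1, compute the hash
$$q_t=\beta_t-\frac1t\sum_{i\le t}o_i\,\nu(X_i)\,\beta_i.$$
For $j=0,\dots,T$, use a head with query $q_t+2j$, key $[\mathtt{store}]_t\beta_t$ and value $[\mathtt{store}]_ta_t$. Collect the outputs in $f_t\in\mathbb R^{T+1}$. The logits are
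$$\mathbf 1[\theta_t<0]\,f_t+\frac1t\sum_{i\le t}o_i\Big(\mathbf 1[\theta_i=0]\,f_i-\mathbf 1[\theta_i>0]\,\omega_i\,e(X_i)\Big).\tag{3}$$

The products of a quantity $z$ with the three sign indicators are implemented as $\mathrm{clip}(z,\max(-\theta,0))$, $z-\mathrm{clip}(z,|\theta|)$ and $\mathrm{clip}(z,\max(\theta,0))$. Since $t\theta_t$ is an integer, these are exact whenever $|z|\le1/t$.

That condition holds at all positions after the program. For $\omega_t$ it follows from Lemma A.2. The tokens $\mathtt{add}$ and $\mathtt{sub}$ occur only after position $4E$, so $|a_t|$ and $\|f_t\|_\infty$ are at most $1/(4QE)\le1/t$.

This defines $\mathcal F_*$ independently of the task.

**Step 2. The prompt length.** Let $D$ be the least integer with $10D^6\ge n_0$. Given any constant $\epsilon_0>0$, taking $C$ large ensures
$$\|S_a\|+N^2m^3\ln E\le\epsilon_0E.\tag{4}$$
We take $\epsilon_0$ sufficiently small in terms of $T$. This also makes $D$ large.

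Let $\mathcal U$ be the set of contexts of length at most $m$, so $|\mathcal U|\le Nm$. For $u\in\mathcal U$ of length $l$, define
$$h_u(z)=\frac1{z+l}\Big(1-\sum_{j=1}^l\frac{\nu(u[j])}{z+j}\Big).$$
Its leftmost pole is $-l$. Indeed, this pole is double if $\nu(u[l])\ne0$, and otherwise its residue is $1+\sum_{j<l}\nu(u[j])/(l-j)>0$. Thus $h_u$ determines $l$, and the residues of $(z+l)h_u$ determine $u$.

For $u\ne u'$, the function $(h_u-h_{u'})\prod_{j\le m}(z+j)^2$ is therefore a nonzero integer polynomial of degree less than $2m$. Choose an integer
$$n\in[10E,\ 10E+N^2m^3]$$
that is a root of none of these polynomials. The numbers $h_u(n)$ are then $(2n)^{-2m}$-separated. By (4), $n\in[n_0,2n_0]$ and all inputs have length at most $12E$.

The prompt will have length $n$, with exactly $E+m$ clock tokens and $2E$ copies of $\mathtt{up}$. After the program we then have $\theta_t=(t-n-m)/t$. The hash at the end of $\mathcal P\oplus u$ is
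$$q(u)=(E+m)h_u(n)\in(0,1).$$
These quantities do not depend on the rest of the program.

**Step 3. The table.** For $1\le j\le\|S_a\|$, the value of $\omega$ at position $n+m+j$ is
$$\lambda_j=\Omega\Big(\frac{2E-3j}{n+m+j},\ n+m+j\Big),$$
whatever the query and answer tokens are. By (2) and (4), $\ln(\lambda_{j+1}/\lambda_j)=-1.6+O(\epsilon_0+1/D)$. Hence
$$e^{-2}\le\lambda_{j+1}/\lambda_j\le1/4.\tag{5}$$

By consistency, a context $u$ of length $m$ has a unique continuation $y_1^u,\dots,y^u_{L_u}$ ending in $\sigma_0$. For shorter contexts, put $L_u=1$ and $y_1^u=\mathrm{next}(u)$. Then $\sum_{u\in\mathcal U}L_u\le\|S_a\|+Nm$.

Let $f(u)$ denote $f_t$ at the end of $\mathcal P\oplus u$. We will arrange that
$$\Big\|f(u)-\sum_{j=1}^{L_u}\lambda_je(y_j^u)\Big\|_\infty\le\frac{\lambda_{L_u}}{20}\qquad(u\in\mathcal U).\tag{6}$$

**Step 4. Writing the table.** There are $R=(T+1)|\mathcal U|$ scalar conditions in (6). Index the pairs $(u,j)$ by $r$ so that the numbers $L_r=L_u$ are nondecreasing, and set $\zeta_r=q(u)+2j$.

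We use $R$ blocks, with stores at positions $t_1<\dots<t_R$ in $(4E,5E]$. Their keys are $k_s=(E+m)/t_s$ and their values are $v_s=a_{t_s}$. With $G=(e^{\zeta_rk_s})$, the coordinate of $f(u)$ indexed by $r$ equals $(Gv)_r/Z_r$, where
$$Z_r=n+\mathrm{len}(u)-R+\sum_se^{\zeta_rk_s}\ge1.$$

Both the nodes and the keys are $(2n)^{-2m}$-separated. By Lemma A.4, there is an integer $B=O(Rm\ln n)$, independent of the store positions, such that $e^B$ bounds $n$, every $Z_r$, $\|G\|_\infty$, and the inverse norm of every square submatrix of $G$.

Give block $r$ the parameter $J_r=12L_r+60B$, and place the blocks consecutively after position $4E$. Their total length is $O(\|S_a\|+N^2m^3\ln E)$, which is at most $E/10$ by (4). This fixes $G$ and all $Z_r$. Put
$$W=60Ee^{2B}\lambda_1.$$
By (2) and (4), $|\ln(W/\Omega(\frac15,3E))|=O(\epsilon_0E+D^5)\le E/20$, so Lemma A.3 applies. By (5), the error of block $r$ is at most
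$$9We^{-J_r/6}\le\delta_r:=\frac{\lambda_{L_r}e^{-3B}}{20R}.$$

Let $b_r$ be $Z_r$ times the target coordinate in (6). Start with $v^{(1)}=G^{-1}b$, which satisfies $\|v^{(1)}\|_\infty\le2e^{2B}\lambda_1$. At stage $r$, the first $r-1$ entries of $v^{(r)}$ are the values already stored, and $v^{(r)}$ satisfies equations $r,\dots,R$ of $Gv=b$ exactly.

Use block $r$ to bring $s_{t_r}$ within $\delta_r$ of $t_rv_r^{(r)}$. Replace entry $r$ by the value actually stored. Then adjust entries $r+1,\dots,R$ to restore equations $r+1,\dots,R$. The resulting vector satisfies
$$\|v^{(r+1)}-v^{(r)}\|_\infty\le e^{2B}\delta_r.$$
All entries therefore remain at most $3e^{2B}\lambda_1$ in modulus. Each requested change of $s_t$ is at most $30Ee^{2B}\lambda_1=W/2$, as Lemma A.3 requires.

The numbers $\delta_r$ are nonincreasing. Thus the final error in equation $r$ is at most
$$e^{3B}\sum_{s\ge r}\delta_s\le\lambda_{L_r}/20.$$
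Dividing by $Z_r\ge1$ proves (6).

So far $\#\mathtt{up}\le5E/4$. Append $\mathtt{up}$ until its count is $2E$, then blanks up to position $n-E$, and then $E$ pads. The prompt now has the length and counts promised in Step 2.

**Step 5. Decoding.** Let $u$ be a context. If $\mathrm{len}(u)<m$, the logits (3) equal $f(u)$, and (6) gives (1) with $\gamma_u=\lambda_1$.

Otherwise, write $u=u'\oplus y_1^{u'}\oplus\dots\oplus y_k^{u'}$, where $\mathrm{len}(u')=m$ and $0\le k<L_{u'}$. With $t=n+m+k$, equation (3) gives
$$t\,\mathcal F_*(\mathcal P\oplus u)=f(u')-\sum_{j\le k}\lambda_je(y_j^{u'}).$$
By (5) and (6), this differs from $\lambda_{k+1}e(\mathrm{next}(u))$ by at most $(\frac13+\frac1{20})\lambda_{k+1}$ in every coordinate. Hence (1) holds with $\gamma_u=\lambda_{k+1}/t$. In both cases, Lemma A.2 and (5) give $\gamma_u\ge n^{-O(n)}$.

**Step 6. Running time.** Lemma A.1 and the choice of $n$ use integers with polynomially many bits. The other choices require values of $\Omega$ and solutions of linear systems with inverse norm at most $e^B$. Every comparison in Lemma A.3 tolerates an absolute error $n^{-O(n)}$. All choices can therefore be made with polynomially many bits in polynomial time. ∎

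## C Proof of Theorem 4.4

Fix an integer $d\ge8$ with $(d+1)(d+4)/d^2<1+\epsilon$. We use the tokens $\mathtt{inc}',\mathtt{dec}'$, and $2d$ further tokens that increment and decrement a vector $c\in\mathbb Z^d$ of counters inside the program. Thus $T_0=2d+13$ suffices.

The prompt has length $n=10E$ and contains $E$ clock tokens, so $\beta_t=E/t$ for $t\ge3E$. We choose $E$ in Step 4.

**Step 1. Hash functions.** There are at most $N\ell$ contexts. Take a prime $p>T$ with
$$p^d\ge(N\ell)^{1+1/d},\qquad p=O\big((N\ell)^{(d+1)/d^2}\big).$$
For $1\le g\le d$ and $1\le j\le\ell$, choose independent uniform vectors $\alpha_{g,j}\in\{0,\dots,p-1\}^d$. Put
$$H_g(u)=\sum_j\nu(u[j])\,\alpha_{g,j}.$$
Two distinct sequences of equal length collide modulo $p$ with probability $p^{-d}$.

Say that $g$ *isolates* a context $u$ if no other context of that length collides with it under $H_g$. The probability that no $g$ isolates $u$ is less than $(N\ell p^{-d})^d\le1/(N\ell)$. We can therefore fix the vectors so that every context $u$ is isolated by some $g(u)$.

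**Step 2. Computing the hashes.** Number the pairs $(g,i)\in\{1,\dots,d\}^2$ by $\iota=1,\dots,d^2$. For each pair, use a head with query $\beta_t+2\iota$, the keys of the power head, and the second value coordinate of Lemma A.1. We want its output at position $n+j$ to be $\eta\,\alpha_{g,j}[i]$ for a common scale $\eta$.

These are $d^2\ell$ interpolation conditions. The nodes $E/(n+j)+2\iota$ and the keys $r/Q$ with $0\le r<d^2\ell$ are $n^{-2}$-separated. The softmax denominators are $O(n)$ and do not depend on the coefficients. By Lemma A.4, there is a scale
$$\eta=\exp(-O(\ell\ln n))\le1/n$$
for which the conditions have a solution with coefficients $z_r/\Lambda\in[-1,1]$. Rounding the $z_r$ to integers changes each output by at most $1/\Lambda\le2^{-K}$.

Multiply these outputs by $o_t\nu(X_t)$ and average. At the end of $\mathcal P\oplus u$, where $t=n+\mathrm{len}(u)$, this gives vectors $h_g$ with
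$$\|h_g-\eta H_g(u)/t\|_\infty\le2^{-K}.$$

**Step 3. The table.** Number the pairs $(g,j)\in\{1,\dots,d\}\times\{0,\dots,T\}$ by $\kappa=1,\dots,d(T+1)$. Head $(g,j)$ has query $(h_g,\beta_t+2\kappa)$, key $[\mathtt{store}]_t(c/t,\beta_t)$ and value $[\mathtt{store}]_ta_t$. Logit $j$ is the sum of these outputs over $g$. This defines $\mathcal F_\epsilon$.

Consider a store at position $t'$ with counters $c\in\{0,\dots,p-1\}^d$. Up to an error $2^{-K}$, its score is $\beta_{t'}\,\zeta(c\cdot H_g(u),t,\kappa)$, where
$$\zeta(z,t,\kappa)=\frac{\eta z}{tE}+\frac Et+2\kappa.$$
Let $z$ range over $\{0,\dots,d\ell Tp^2\}$, let $t$ range over $\{n+1,\dots,n+\ell\}$, and let $\kappa$ take all its values. This gives $R=O(\ell^2p^2)$ bounded nodes that are $\eta n^{-2}$-separated. Lemma A.4 bounds the inverse of their interpolation matrix, for any $R$ store positions in $(4E,5E]$, by $e^B$. Here $B=O(\ell^3p^2\ln n)$ is an integer with $e^B\ge n$.

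Put $W=\Omega(\frac15,3E)$ and $\mu=We^{-3B}$. For each $c\in\{0,\dots,p-1\}^d$ in turn, set the counters to $c$ and append $R$ blocks with $J=36B$. This fixes all store positions.

Choose the intended values of these $R$ stores so that their contribution to the numerator at the node $\zeta(z,t,\kappa(g,j))$ is
$$\mu p^{-d}\sum_{u'}\cos\frac{2\pi\,(z-c\cdot H_g(u'))}p.\tag{7}$$
The sum runs over contexts $u'$ of length $t-n$ with $g(u')=g$ and $\mathrm{next}(u')=\sigma_j$.

The quantity (7) has modulus at most $\mu$, so the intended values have modulus at most $e^B\mu$. The requested changes of $s_t$ are $O(ne^B\mu)\le W/2$. Lemma A.3 stores each value with error at most $9\mu e^{-3B}$. If $K\ge6B$, the errors in the values and scores change each numerator by at most
$$O\big(n\mu(e^{-3B}+e^B2^{-K})\big)=O(\mu/n^2).$$

Now evaluate at a context $u$ and sum (7) over $c$. Since $g$ isolates each $u'$ in the sum,
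$$p^{-d}\sum_c\cos\frac{2\pi\,c\cdot(H_g(u)-H_g(u'))}p=\mathbf 1[u=u'].$$
The numerator of head $(g,j)$ is therefore
$$\mu\,\mathbf 1[g=g(u),\ \sigma_j=\mathrm{next}(u)]+O(\mu/n^2).$$
All scores are bounded, so all denominators are $\Theta(n)$. Hence $\mathrm{next}(u)$ has the unique largest logit.

**Step 4. The length.** The blocks and counter changes use $O(p^dRB)=O(p^{d+4}\ell^5\ln n)$ tokens. This must be at most $E/10$. We also need $K\ge\max(6B,d^2\ell)$, which holds once $E$ exceeds a constant multiple of $\ell^{18}p^{12}\ln^6n$.

Since $d+4\ge12$, the choice of $d$ allows both conditions to hold with
$$E=O\big((N\ell)^{1+\epsilon}\ell^{18}\big)=O(N^{1+\epsilon}\ell^{20}).$$
Fill the program with blanks up to position $9E$ and append the pads. ∎

## D Proof of Theorem 5.1

Constants in this proof depend on $\mathcal F$ and $\rho$. Each head returns a convex combination of its values. By induction on the layers, all hidden states are bounded independently of the input length, as in Yu et al. (2026, Lemma D.1). Hence all attention queries lie in a fixed ball, and all scores are bounded.

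**Step 1. What a prompt contributes.** Put $\ell=m+L$ and consider a prompt of length $n$. For each head of each layer and each $1\le j\le\ell$, define
$$\Phi_j(q)=\frac1{n+1}\sum_{i\le n}\exp(q^\top A_{n+j-i}k_i)\,(v_i,1).$$
By causality, this function depends only on the prompt. The head's output at position $n+j$ is the quotient of the first $w$ coordinates by the last coordinate of
$$\frac{n+1}{n+j}\,\Phi_j(q_{n+j})+\frac j{n+j}\cdot\frac1j\sum_{i=1}^j\exp(q_{n+j}^\top A_{j-i}k_{n+i})\,(v_{n+i},1).\tag{8}$$
The last coordinate is bounded below by a positive constant. The functions $\Phi_j$ are uniformly bounded and Lipschitz on the query ball. The coefficients $(n+1)/(n+j)$ and $j/(n+j)$ lie in $[0,1]$ and are $\ell$-Lipschitz functions of $1/(n+1)$.

Suppose that two prompts have all their functions $\Phi_j$ within $O(\delta)$ on the ball, and their values of $1/(n+1)$ within $\delta/\ell$. Induction on the layers in (8), taking the maximum error over $j$, shows that their logits differ by $O(\delta)$ on every nonempty continuation of length at most $\ell$.

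**Step 2. Counting classes of prompts.** Let $\delta\le1/2$. Truncating the exponentials at degree $O(\ln(1/\delta))$ approximates each $\Phi_j$ within $\delta$ on the ball. The resulting polynomial has $O(\ln^w(1/\delta))$ bounded coefficients. Recording each with $O(\ln(1/\delta))$ bits adds error at most $\delta$.

If $A_{i+j}=A_iA_j$, then $\Phi_j(q)=\Phi_0(A_j^\top q)$, so one function per head suffices on a fixed larger ball. The prompts therefore fall into at most
$$\frac{2\ell}\delta\exp\big(O(\Gamma\ln^{w+1}(1/\delta))\big)$$
classes, within each of which the logits differ by $O(\delta)$.

**Step 3. Counting answers.** Take $\delta$ to be a sufficiently small constant multiple of $\tau$. Within a class, the loss of each token then varies by at most $\frac18\ln T$. Each answer has $L+1\le2L$ tokens, including the stop token.

If a prompt has loss at most $\frac L2\ln T$ on a tuple of answers, a fixed representative of its class has loss at most $\frac{3L}4\ln T$. Under independent sampling for the $N$ queries, that representative gives the tuple probability at least $T^{-3NL/4}$. Thus one class serves at most $T^{3NL/4}$ of the $T^{NL}$ tuples, and there must be at least $T^{NL/4}$ classes. Comparing with Step 2 and taking logarithms proves the theorem. ∎
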